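\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{The prediction horizons of noisy dynamical time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal generated by a smooth flow is sampled with step $h$ in additive noise. We determine the limit of the optimal forecast as $h\to0$ when the lookahead grows like $\log(1/h)$. For every ergodic Sinai--Ruelle--Bowen (SRB) measure, with no assumption of mixing or uniform hyperbolicity, the limiting error is a staircase. It can rise only at the times $\log(1/h)/(2\lambda_i)$, where the $\lambda_i$ are the positive Lyapunov exponents. Between two such times, the optimal forecast converges to the projection of the true future onto the functions that are constant along the $i$th strong unstable manifolds. Thus every observable has one of finitely many horizons. A regression algorithm that knows neither the flow nor the noise attains the whole staircase from a record of length polynomial in $1/h$. The lower bound on the error holds for every ergodic measure, but the matching upper bound can fail without the SRB property. We also exhibit conjugate flows with identical Lyapunov exponents in which corresponding observables have different horizons.
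\end{abstract}

\section{Introduction}

A forecaster who has recorded a signal up to the present wants to know its value a time $t_f$ later. Suppose the signal is $u(t)=\pi(\Phi_tx)$, where $\Phi_t$ is a flow and $\pi$ is a scalar function of the state, and suppose the record is
\begin{equation}\label{eq:data}
y_j=u(jh)+\epsilon_j,\qquad j=0,-1,-2,\ldots,
\end{equation}
with iid noise $\epsilon_j$. Without noise, the state can generically be read off from a few delayed values of $u$ \cite{SYC}, and a predictor can be fitted to those values \cite{FS}. With noise, both the training data and the present state are uncertain.

Lalley and Nobel \cite{Lalley,LN} showed that Gaussian noise cannot be removed from the orbit of a hyperbolic map. Steinwart and Anghel \cite{SA} proved that kernel regression learns the best predictor from noisy inputs for a class of rapidly mixing maps. Navarrete and Viswanath \cite{NV} observed that a flow can be denoised by sampling it densely. They proved that spline smoothing followed by kernel regression converges to the exact predictor, for any ergodic measure, when the record is long and $h$ is small. Their lookahead is fixed and their predictor is tested on noise-free input. They close by arguing that the more significant issue is how far ahead one can predict, and that no algorithm is known to reach as far as an optimal one. For noise-free records of length $T$, Viswanath, Liang, and Serkh \cite{VLS} had related that issue to recurrence and entropy. We settle it, to leading order and for SRB measures, in the regime of \cite{NV}: the noise is fixed, $h\to0$, and the record is long.

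Much is known about estimating the present state when the dynamics is given. Sanz-Alonso and Stuart \cite{SS} bound the error of the optimal filter by a multiple of the noise amplitude. Paulin et al \cite{P1,P2} prove upper and lower bounds on its spread, and show that on a fixed observation window the mean square error is of order $h$. Olja\v{c}a, Kuna, and Br\"ocker \cite{OKB} prove stability of the filter for uniformly hyperbolic maps. In the other direction, Wormell \cite{Wormell} studies whether an exact partial observation is eventually forgotten. These works do not determine the forecast at lookaheads comparable to the logarithm of the precision, which is where predictability is lost.

For such lookaheads there is a familiar rule: an error $\delta$ reaches order one at time $\log(1/\delta)/\lambda_1$, where $\lambda_1$ is the largest Lyapunov exponent. The rule comes from linearization and says nothing about later times. It has long been argued that slow variables can stay predictable after the errors in fast ones have saturated \cite{Lorenz,BCFV}. To decide which quantities do so, one has to follow the uncertainty after it has been stretched and folded many times across the attractor.

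Our main theorem gives the answer. Let $\lambda_1>\cdots>\lambda_k$ be the positive exponents of an ergodic SRB measure, and let $\delta=\sqrt h$. A function of the state stays predictable beyond the time $\log(1/\delta)/\lambda_i$ if and only if it is constant along the manifolds that expand at rates $\lambda_i$ and higher. If it is, then it stays predictable all the way to $\log(1/\delta)/\lambda_{i+1}$, even though it may be merely measurable. This second assertion is the main difficulty, and it is false for general ergodic measures.

Section 2 states the theorem and gives an algorithm that attains the optimal error. Section 3 contains the proofs. They use the unstable partitions of Ledrappier, Strelcyn, and Young \cite{LS,LY}. The central step is a finite-time Hopf argument in which slowly expanding directions play the part usually played by stable ones. It adapts the volume lemma of Bowen and Ruelle \cite{BR} and the covering proof of absolute continuity \cite{BP}. Bowen balls of exponentially small radius, which we use to control distortion, also appear in \cite{BORH}. Section 4 treats the Lorenz equations, a family of coupled fast and slow systems, and a counterexample. Section 5 discusses what remains open.

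\section{Prediction algorithm and statement of the horizon theorem}

Let $\Phi_t$ be the flow of a $C^2$ vector field on $\R^d$, and let $\mu$ be an ergodic invariant probability measure with compact support $X$. After changing the vector field away from $X$, we may suppose that it has compact support. The present state $x$ is drawn from $\mu$, and $\pi:\R^d\to\R$ is $C^1$. We write $Y_h$ for the whole noisy past (\ref{eq:data}) and make two assumptions.

\medskip\noindent\emph{Assumption N.} The noise is independent of $x$ and has mean zero and finite variance. Its density $p$ satisfies $\int(\sqrt{p(z-a)}-\sqrt{p(z)})^2\,dz\le Ca^2$ for all $a$.

\medskip\noindent\emph{Assumption O.} For some delay $\tau>0$ and some $D$, the map $\Psi(x)=(\pi(\Phi_{-l\tau}x))_{l=0}^{D-1}$ has the following property. For $\mu$-almost every $x$ there is $c(x)>0$ such that $|\Psi(x')-\Psi(x)|\ge c(x)|x'-x|$ for all $x'\in X$.

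\medskip
The condition on $p$ holds whenever the Fisher information is finite, for example for Gaussian or Laplace noise. Assumption O is weaker than the embedding assumption of \cite{NV}.

Let $\lambda_1>\cdots>\lambda_k>0$ be the distinct positive Lyapunov exponents of $\mu$. Put $\lambda_0=\infty$ and $\lambda_{k+1}=0$. For $1\le i\le k$, the $i$th strong unstable manifold, or leaf, through $x$ is
\[
W^i(x)=\Bigl\{x':\ \limsup_{t\to\infty}\tfrac1t\log|\Phi_{-t}x'-\Phi_{-t}x|\le-\lambda_i\Bigr\}.
\]
Let $\B_i$ be the $\sigma$-algebra of sets that agree, up to a null set, with a $\mu$-measurable union of such leaves. Let $\B_0$ consist of all $\mu$-measurable sets. Then
\[
\B_0\supset\B_1\supset\cdots\supset\B_k,
\]
and each $\B_i$ is invariant under the flow. The last one is the Pinsker algebra, that is, the largest factor of zero entropy \cite[Theorem B]{LY}. For $\varphi\in L^2(\mu)$ we write $\varphi_i=\E[\varphi\mid\B_i]$.

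We call $\mu$ \emph{smooth along} $W^i$ if its conditional measures on local pieces of these leaves are absolutely continuous with respect to leaf volume. An SRB measure is one with $k\ge1$ that is smooth along $W^k$. It is then smooth along every $W^i$, as recalled in section 3. Zero exponents are allowed. SRB measures include the physical measures of hyperbolic attractors and all absolutely continuous ergodic measures with a positive exponent.

The best mean square forecast of $\varphi(\Phi_tx)$, and its error, are
\[
\mathcal P_{h,t}\varphi=\E[\varphi(\Phi_tx)\mid Y_h],\qquad
\mathcal E_{h,t}(\varphi)=\E\bigl(\varphi(\Phi_tx)-\mathcal P_{h,t}\varphi\bigr)^2.
\]
No predictor has a smaller error, even one that is told the flow, the measure, and the noise law. Set $L=\frac12\log(1/h)$.

\begin{thm}\label{thm:main}
Let $\varphi\in L^2(\mu)$, and let $t_f=t_f(h)\to\infty$ as $h\to0$.
\begin{enumerate}
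\item[(a)] If $1\le i\le k$ and $\liminf t_f/L>1/\lambda_i$, then $\mathcal P_{h,t_f}(\varphi-\varphi_i)\to0$ in $L^2$. Consequently $\liminf\mathcal E_{h,t_f}(\varphi)\ge\norm{\varphi-\varphi_i}_2^2$.
\item[(b)] Suppose that $i=0$ or that $\mu$ is smooth along $W^i$. If $\limsup t_f/L<1/\lambda_{i+1}$, then $\mathcal E_{h,t_f}(\varphi_i)\to0$.
\item[(c)] For every ergodic $\mu$, $\sup_{t\ge0}\mathcal E_{h,t}(\varphi_k)\to0$.
\end{enumerate}
In particular, suppose that $\mu$ is an SRB measure or that $k\le1$. If $t_f/L\to s$ with $1/\lambda_i<s<1/\lambda_{i+1}$ for some $0\le i\le k$, then
\begin{equation}\label{eq:stair}
\norm{\mathcal P_{h,t_f}\varphi-\varphi_i(\Phi_{t_f}x)}_2\to0
\qquad\text{and}\qquad
\mathcal E_{h,t_f}(\varphi)\to\norm{\varphi-\varphi_i}_2^2.
\end{equation}
\end{thm}

The limiting error is thus a step function of $s$, and it does not depend on the noise law or on which signal is observed. Define the \emph{horizon} of $\varphi$ as the supremum of those $s$ for which $\mathcal E_{h,sL}(\varphi)\to0$.

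\begin{cor}\label{cor:horizon}
Let $\mu$ be an SRB measure. The horizon of $\varphi$ is $1/\lambda_{i+1}$, where $i$ is the largest index for which $\varphi$ is $\B_i$-measurable. Hence every horizon belongs to $\{1/\lambda_1,\ldots,1/\lambda_k,\infty\}$. The horizon of the observed signal $\pi$ is $1/\lambda_1$.
\end{cor}

We next give an algorithm that uses only $\tau$, $D$, and the samples taken during $[-T,0]$. Let $t_f$ be a multiple of $h$. As in \cite{NV}, there is a smoothing step and a regression step.

The smoothing step averages over windows of width $\Delta=1/L$. For $t\in h\Z$, let $V(t)\in\R^D$ have the coordinates
\begin{equation}\label{eq:V}
V_l(t)=\text{mean of }\{y_j:\ t-l\tau-\Delta<jh\le t-l\tau\},\qquad 0\le l<D.
\end{equation}

For the regression step, divide $\R^D$ into cubes of side $\sqrt h$. Let $q_j$ be the cube containing $V(jt_f)$. Let the label $z_j$ be $V_0((j+1)t_f)$, truncated to $[-L,L]$. At time $0$ we know $q_j$ for $j\le0$ and $z_j$ for $j\le-1$. Let $\hat u_m$ be the mean of the labels $z_j$ with $-m\le j\le-1$ and $q_j=q_0$, or zero if there are none. The forecast is
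\begin{equation}\label{eq:algo}
\hat u=\frac1N\sum_{m=0}^{N-1}\hat u_m,\qquad N=\lfloor(T-D\tau)/t_f\rfloor.
\end{equation}

\begin{thm}\label{thm:algo}
Let $d'$ be the upper box dimension of $X$, and let $T\ge h^{-\gamma}$ for some $\gamma>d'/2$. Suppose that $t_f/L\to s$ with $1/\lambda_i<s<1/\lambda_{i+1}$, and that $i=0$ or $\mu$ is smooth along $W^i$. Then
\[
\E\bigl(\hat u-u(t_f)\bigr)^2\to\norm{\pi-\pi_i}_2^2.
\]
Thus for an SRB measure, (\ref{eq:algo}) attains the optimal limiting error on every step of the staircase.
\end{thm}

\section{Proof of the horizon theorem}

Parts (a) and (b) use only two properties of the data. Consider any family of observations $Y$, indexed by $\delta\to0$, and let $P_x$ be the law of $Y$ given the state $x$. Call $x,x'\in X$ \emph{$\eta$-close} if
\[
|\Phi_{-t}x-\Phi_{-t}x'|\le\delta^{1+\eta}e^{-\eta t}\qquad\text{for all }t\ge0.
\]
We say that $Y$ has \emph{resolution} $\delta$ if the following hold for every $\eta>0$.
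\begin{enumerate}
\item[(R1)] Some estimator $\hat x(Y)$ satisfies $\mathbb P(|\hat x-x|>\delta^{1-\eta})\to0$.
\item[(R2)] The total variation distance between $P_x$ and $P_{x'}$ tends to zero uniformly over $\eta$-close pairs.
\end{enumerate}
We will prove (a) and (b) for all data of resolution $\delta$, with $L=\log(1/\delta)$.

\begin{lem}\label{lem:res}
Both $Y_h$ and the single cube $q_0$ have resolution $\delta=\sqrt h$.
\end{lem}
\begin{proof}
Since $q_0$ is a function of $Y_h$, it suffices to check (R2) for $Y_h$ and (R1) for $q_0$. Squared Hellinger distance is subadditive over products. For an $\eta$-close pair, Assumption N therefore bounds it by
\[
C\delta^{2+2\eta}\sum_{j\ge0}e^{-2\eta jh}=O(h^\eta).
\]
This gives (R2).

Let $\Psi_h(x)=\E[V(0)\mid x]$. Since $\Delta\to0$, the difference $\Psi_h-\Psi$ tends to zero in $C^1$ on a ball containing $X$. Also
\begin{equation}\label{eq:var}
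\E|V(0)-\Psi_h(x)|^2=O(h/\Delta)=O(\delta^2L).
\end{equation}
Choose $\hat x\in X$ measurably so that $\Psi_h(\hat x)$ is nearest to the center of $q_0$. Then
\[
(c(x)-o(1))\,|\hat x-x|\le|\Psi_h(\hat x)-\Psi_h(x)|\le2|V(0)-\Psi_h(x)|+\sqrt D\,\delta,
\]
and (R1) follows.
\end{proof}

We now collect the facts needed from smooth ergodic theory. The map $\Phi_t$ is ergodic for all but countably many $t$. After a change of the time unit, we may assume that $f=\Phi_1$ is ergodic. We regard $f$ as a $C^2$ diffeomorphism of a large torus. Fix $i$. Let $E(x)$ be the sum of the Oseledets spaces of $\lambda_1,\ldots,\lambda_i$, let $m=\dim E(x)$, and let $F(x)$ be the sum of the remaining Oseledets spaces.

\medskip\noindent\emph{Lyapunov norms} \cite{BP}. For each small $\eta>0$ there are measurable inner product norms on $E(x)$ and $F(x)$, and a measurable function $\ell\ge1$ with $\ell(f^{\pm1}x)\le e^\eta\ell(x)$, that have the following properties almost everywhere. The norm $\norm v_x=\max(\norm{v_E}_x,\norm{v_F}_x)$ satisfies $|v|\le\norm v_x\le\ell(x)|v|$, and
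\[
\norm{df\,v}_{fx}\ge e^{\lambda_i-\eta}\norm v_x\ \text{ on }E(x),\qquad
\norm{df\,v}_{fx}\le e^{\lambda_{i+1}+\eta}\norm v_x\ \text{ on }F(x).
\]

\noindent\emph{Local leaves} \cite{BP,LY}. For $i\ge1$ and almost every $x$, the leaf $W^i(x)$ is an injectively immersed $m$-dimensional manifold tangent to $E(x)$ at $x$. Let $W_x$ be a small disk around $x$ in it, and put $W_x(r)=W_x\cap B(x,r)$. There are compact sets $\Lambda$, called blocks, of measure arbitrarily close to one, on which $\ell$ is bounded, $E$ is continuous, and the $W_x$ can be taken to be graphs over balls of a fixed radius in $E(x)$ that vary continuously in $C^1$.

\medskip\noindent\emph{Partitions} \cite{LS}, \cite[section 9]{LY}. For $i\ge1$ there is a measurable partition $\xi$ whose atom $\xi(x)$ is, for almost every $x$, a relatively compact neighborhood of $x$ in $W^i(x)$. The partitions $f^n\xi$ become coarser as $n$ increases, their atoms exhaust the leaves, and their $\sigma$-algebras decrease to $\B_i$.

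\medskip
Smoothness along $W^i$ means that the conditional measures $\mu_x$ on the atoms $\xi(x)$ are absolutely continuous. SRB measures have this property for every $i$. Indeed, Pesin's formula and \cite[Theorem C$'$]{LY} force the entropy along $W^i$ to equal the sum of the exponents on $E$, and this equality gives absolute continuity by the argument of \cite[section 6.1]{LY}.

In proving (a) and (b), we may take $t_f$ to be an integer $n$. To see this, pass to a subsequence on which the fractional part of $t_f$ tends to some $\theta$, and replace $\varphi$ by $\varphi\circ\Phi_\theta$. The flow acts continuously on $L^2(\mu)$ and commutes with conditioning on $\B_i$.

The next two lemmas prove (a).

\begin{lem}\label{lem:blind}
Let $Y$ satisfy (R2). Let $\G=\G_\delta$ be $\sigma$-algebras on $X$, and let $x,x'$ be conditionally independent copies given $\G$. Suppose that for some $\eta>0$ they are $\eta$-close with probability tending to one. Then, uniformly over functions $\psi$ of the state with $|\psi|\le1$,
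\[
\norm{\E[\psi\mid Y]}_1\le\norm{\E[\psi\mid\G]}_1+o(1).
\]
\end{lem}
\begin{proof}
Let $S(Y)$ be the sign of $\E[\psi\mid Y]$, and let $M(x)=\int S\,dP_x$. Then
\[
\norm{\E[\psi\mid Y]}_1=\E[M\psi]=\E\bigl[M\,\E[\psi\mid\G]\bigr]+\E\bigl[(M-\E[M\mid\G])\psi\bigr].
\]
The last term is at most $\E|M(x)-M(x')|$, which tends to zero by (R2).
\end{proof}

\begin{lem}\label{lem:lower}
If $Y$ satisfies (R2) and $\liminf n/L>1/\lambda_i$, then $\E[(\varphi-\varphi_i)\circ f^n\mid Y]\to0$ in $L^2$.
\end{lem}
\begin{proof}
By density we may assume that $\varphi$ is bounded, and then convergence in $L^1$ suffices. Choose $s'$ with $1/\lambda_i<s'<\liminf n/L$. Let $n_0=\lfloor s'L\rfloor$, and let $\G$ be generated by $f^{-n_0}\xi$.

A conditionally independent pair $x,x'$ over $\G$ is the image under $f^{-n_0}$ of a conditionally independent pair over $\xi$. The latter pair lies on one leaf. Hence
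\[
|\Phi_{-t}x-\Phi_{-t}x'|\le Ke^{-(\lambda_i-\eta)(n_0+t)}\qquad(t\ge0),
\]
where $K$ is a finite random variable whose law does not depend on $\delta$. Take $\eta<\lambda_i/2$ so small that $(\lambda_i-\eta)s'>1+\eta$. Then Lemma \ref{lem:blind} applies. Finally,
\[
\norm{\E[(\varphi-\varphi_i)\circ f^n\mid\G]}_1=\norm{\E[\varphi-\varphi_i\mid f^{n-n_0}\xi]}_1\to0
\]
by the reverse martingale theorem, since $n-n_0\to\infty$.
\end{proof}

For (b) with $i\ge1$, we must compare $\varphi_i(f^nx)$ and $\varphi_i(f^nx')$ when $x$ and $x'$ are close but $f^nx$ and $f^nx'$ are far apart. We are free to slide $x$ and $x'$ along their leaves. The plan is to slide them to two points whose orbits stay together until time $n$ and end in a set on which $\varphi_i$ is continuous. The first ingredient says that a set of small measure occupies little of a typical small disk, uniformly over the set.

\begin{lem}\label{lem:density}
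Let $\mu$ be smooth along $W^i$. There is a constant $C_d$, depending only on $d$, such that as $r\to0$,
\[
\int\frac{\vol(A\cap W_x(r))}{\vol W_x(r)}\,d\mu(x)\le C_d\,\mu(A)+o(1)
\]
uniformly over Borel sets $A$.
\end{lem}
\begin{proof}
For any probability measure $\nu$ on $\R^d$, Fubini's theorem gives
\[
\int\frac{\nu(A\cap B(x,r))}{\nu(B(x,r))}\,d\nu(x)=\int_A\int_{B(z,r)}\frac{d\nu(x)}{\nu(B(x,r))}\,d\nu(z)\le C_d\,\nu(A).
\]
Here we have covered $B(z,r)$ by $C_d$ sets of diameter less than $r$, each of which contributes at most one to the inner integral. Apply this to the conditional measures $\mu_x$ and integrate.

For almost every $x$, we have $\xi(x)\cap B(x,r)=W_x(r)$ when $r$ is small. Almost every $x$ is also a Lebesgue point of the density of $\mu_x$ at which that density is positive. So the normalized restrictions of $\mu_x$ and of volume to $W_x(r)$ differ by $o(1)$ in total variation. Dominated convergence finishes the proof.
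\end{proof}

The second ingredient compares two nearby leaves. Let $i\ge1$ and $\lambda_{i+1}<a<\lambda_i$. Choose $b$ and $\eta$ with
\begin{equation}\label{eq:params}
0<2\eta<b,\qquad\lambda_{i+1}+2\eta+b<a<\lambda_i-2\eta,
\end{equation}
and put $r=e^{-an}$ and $\rho=e^{-bn}$. Let $B_n(w,\rho)$ be the open ball in the metric $d_n(w,w')=\max_{0\le j\le n}|f^jw-f^jw'|$.

\begin{lem}\label{lem:volume}
For each block $\Lambda$ there is $C_1\ge1$ such that the following holds for all large $n$. For each $w\in\Lambda\cap f^{-n}\Lambda$ there is a number $J=J_n(w)>0$ such that every $x\in\Lambda$ with $|x-w|\le2r$ satisfies
\[
\vol\bigl(W_x\cap B_n(w,2\rho)\bigr)\le\frac{C_1\rho^m}{J},\qquad
\vol\bigl(W_x\cap B_n(w,\rho)\bigr)\ge\frac{\rho^m}{C_1J},
\]
and $W_x\cap B_n(w,\rho)\subset W_x(C_1r)$.
\end{lem}
\begin{proof}
Let $\ell\le\ell_0$ on $\Lambda$. At time $j\le n$, place the origin at $f^jw$ and use the splitting $E\oplus F$ and the Lyapunov norm at that point. Let $Q_j$ be the closed ball of radius $R=2\ell_0e^{\eta n}\rho$ in this norm. The orbit of a point of $B_n(w,2\rho)$ lies in $Q_j$ at every time $j\le n$. On $Q_j$ the map $f$ has the form
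\[
(v,v')\mapsto(A_jv,\,A_j'v')+N_j(v,v'),
\]
where $\norm{A_j^{-1}}\le e^{-(\lambda_i-\eta)}$, $\norm{A_j'}\le e^{\lambda_{i+1}+\eta}$, and $N_j(0)=0$. Because $f$ is $C^2$, the Lipschitz constant of $N_j$ is at most $\omega=C\ell_0e^{\eta n}R$. By (\ref{eq:params}), $n\omega\to0$.

Put $\zeta_j=3\ell_0r\,e^{(\lambda_{i+1}+2\eta)j}$. Again by (\ref{eq:params}), $\zeta_j\le\zeta_n=o(\rho)$. We construct $C^1$ maps $\gamma_j$ from the ball $\norm v\le R$ in $E$ to $F$ such that
\begin{equation}\label{eq:graph}
\operatorname{Lip}\gamma_j\le\tfrac12,\qquad\norm{\gamma_j(0)}\le\zeta_j.
\end{equation}
The graph of such a map lies in $Q_j$. The tangent planes of $W_x\cap Q_0$ approach $E(w)$ uniformly as $n\to\infty$, and $\norm{x-w}_w\le2\ell_0r$. So $W_x\cap Q_0$ is the graph of a map $\gamma_0$ satisfying (\ref{eq:graph}).

Given $\gamma_j$, let $T_jv=A_jv+N_j^E(v,\gamma_j(v))$, where the superscript denotes the $E$-component. This map expands distances by at least $e^{\lambda_i-\eta}-\omega\ge e^{\lambda_i-2\eta}$. Its image contains the ball of radius $R$. Indeed, for $\norm{\bar v}\le R$, the map $v\mapsto A_j^{-1}(\bar v-N_j^E(v,\gamma_j(v)))$ is a contraction of that ball into itself. Hence the part of the image of the graph lying over the ball is the graph of a $C^1$ map $\gamma_{j+1}$, and
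\[
\operatorname{Lip}\gamma_{j+1}\le\frac{\frac12e^{\lambda_{i+1}+\eta}+\omega}{e^{\lambda_i-\eta}-\omega}\le\frac12.
\]
The image of $(0,\gamma_j(0))$ has $E$-component of norm at most $\omega\zeta_j$ and $F$-component of norm at most $(e^{\lambda_{i+1}+\eta}+\omega)\zeta_j$. Therefore $\norm{\gamma_{j+1}(0)}\le(e^{\lambda_{i+1}+\eta}+2\omega)\zeta_j\le\zeta_{j+1}$. This proves (\ref{eq:graph}).

For $\norm{v_n}\le R$, define $v_j=T_j^{-1}v_{j+1}$ for $j=n-1,\ldots,0$. Since $\norm{T_j0}\le\omega\zeta_j$, we have $\norm{v_j}\le e^{-(\lambda_i-2\eta)}\norm{v_{j+1}}+\omega\zeta_j$. Iterating and using (\ref{eq:params}) gives
\begin{equation}\label{eq:back}
\norm{v_j}\le e^{-(\lambda_i-2\eta)(n-j)}\norm{v_n}+n\omega\zeta_j.
\end{equation}
Let $J=\prod_{j<n}|\det A_j|$, with determinants taken in the Lyapunov inner products. This number does not depend on $x$. The Jacobian of the injective map $v_n\mapsto v_0$ lies between $(1+\omega)^{-mn}/J$ and $(1-\omega)^{-mn}/J$, so it equals $(1+o(1))/J$. Volume on $W_x\cap Q_0$ is comparable to Lebesgue measure in $v_0$, with constants depending only on $\ell_0$ and $m$.

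A point of $W_x\cap B_n(w,2\rho)$ remains on the successive graphs, and it has $\norm{v_n}\le2\ell_0\rho$ because $f^nw\in\Lambda$. This gives the upper bound. Conversely, if $\norm{v_n}\le\rho/2$, then (\ref{eq:graph}) and (\ref{eq:back}) show that $(v_j,\gamma_j(v_j))$ has norm less than $\rho$ for every $j$. The Lyapunov norm dominates the Euclidean norm, so this gives the lower bound. Finally, (\ref{eq:back}) gives $\norm{v_0}\le2r$ whenever $\norm{v_n}\le R$. Then $\norm{\gamma_0(v_0)}\le(3\ell_0+1)r$, and the inclusion follows.
\end{proof}

\begin{lem}\label{lem:hopf}
Suppose that $i=0$ or that $\mu$ is smooth along $W^i$. Let $g$ be $\B_i$-measurable, let $a>\lambda_{i+1}$, and let $\varepsilon>0$. There are sets $X_n$ with $\limsup\mu(X_n^c)\le\varepsilon$ such that
\[
\sup\bigl\{|g(f^nx)-g(f^nx')|:\ x,x'\in X_n,\ |x-x'|\le e^{-an}\bigr\}\to0.
\]
\end{lem}
\begin{proof}
It suffices to obtain a fixed multiple of $\varepsilon$ in place of $\varepsilon$.

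First let $i=0$, and take $4\eta<a-\lambda_1$. Choose $\ell_0$ with $\mu\{\ell>\ell_0\}\le\varepsilon$. By Lusin's theorem, choose a compact set $K$ with $\mu(K^c)\le\varepsilon$ on which $g$ is continuous. Put $X_n=\{\ell\le\ell_0\}\cap f^{-n}K$. For $x,x'$ as in the statement, the distances $e_j=\norm{f^jx'-f^jx}_{f^jx}$ satisfy
\[
e_{j+1}\le\bigl(e^{\lambda_1+\eta}+C\ell_0e^{\eta n}e_j\bigr)e_j\qquad(j<n).
\]
For large $n$, induction gives $e_j\le\ell_0e^{-an+(\lambda_1+2\eta)j}$. Thus $e_n\to0$ uniformly, and we conclude by uniform continuity of $g$ on $K$.

Now let $i\ge1$. Decreasing $a$ strengthens the claim, so we may assume (\ref{eq:params}). Take a version of $g$ that is constant on every leaf. Choose a block with $\mu(\Lambda^c)\le\varepsilon$, let $C_1$ be given by Lemma \ref{lem:volume}, and put $\kappa=1/(4C_1^{m+2})$. After that, choose a compact set $K$ with $\mu(K^c)\le\kappa\varepsilon$ on which $g$ is continuous. Let $X_n$ consist of the $x\in\Lambda$ for which
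\begin{enumerate}
\item[(i)] the set $G_x=W_x(r)\cap\Lambda\cap f^{-n}(\Lambda\cap K)$ has at least half the volume of $W_x(r)$, and
\item[(ii)] at most a fraction $\kappa$ of the volume of $W_x(C_1r)$ lies outside $f^{-n}K$.
\end{enumerate}
Lemma \ref{lem:density} and Markov's inequality give $\limsup\mu(X_n^c)\le(1+7C_d)\varepsilon$.

Let $x,x'\in X_n$ with $|x-x'|\le r$. Choose a maximal family of points $w_l\in G_x$ whose mutual $d_n$-distances are at least $2\rho$. The balls $B_n(w_l,2\rho)$ cover $G_x$, and the balls $B_n(w_l,\rho)$ are disjoint. Each $w_l$ is within $2r$ of both $x$ and $x'$, so Lemma \ref{lem:volume} applies to both leaves with the same $J_n(w_l)$. Hence the set $U=W_{x'}\cap\bigcup_lB_n(w_l,\rho)$ lies in $W_{x'}(C_1r)$, and
\[
\vol U\ge\sum_l\frac{\rho^m}{C_1J_n(w_l)}\ge\frac{\vol G_x}{C_1^2}\ge\frac{\vol W_x(r)}{2C_1^2}>\kappa\,\vol W_{x'}(C_1r).
\]
The last inequality holds for large $n$ because $\vol W_{x'}(C_1r)/\vol W_x(r)\to C_1^m$ uniformly on $\Lambda$.

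By (ii), the set $U$ contains a point $w'$ with $f^nw'\in K$. For some $l$ we have $|f^nw_l-f^nw'|<\rho$, and $f^nw_l\in K$ as well. Since $f^n$ maps leaves to leaves,
\[
|g(f^nx)-g(f^nx')|=|g(f^nw_l)-g(f^nw')|.
\]
The right side is at most the modulus of continuity of $g|_K$ at $\rho$, which tends to zero.
\end{proof}

Part (c) makes no smoothness assumption and uses the infinite past instead. It rests on the following form of a classical argument of Pinsker. We write $Z_a^b$ for the block $(Z_a,\ldots,Z_b)$.

\begin{lem}\label{lem:pinsker}
Let $(Z_j,y_j)_{j\in\Z}$ be stationary, where $Z$ takes finitely many values and has zero entropy. For $n\ge0$, the conditional law of $Z_n$ given $y_{-\infty}^0$ equals its conditional law given $y_{-\infty}^n$.
\end{lem}
\begin{proof}
Fix $M$. The chain rule for mutual information gives
\[
H\bigl(Z_{1-M}^{N+M}\bigr)\ge I\bigl(Z_{1-M}^{N+M};y_1^N\bigr)\ge\sum_{j=1}^NI\bigl(Z_{j-M}^{j+M};y_j\mid y_1^{j-1}\bigr).
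\]
The left side is $o(N)$. By stationarity and martingale convergence, the $j$th term on the right tends to $H(Z_{-M}^M\mid y_{-\infty}^{-1})-H(Z_{-M}^M\mid y_{-\infty}^0)$. This difference must therefore vanish for every $M$. So adding one observation to an infinite past never changes the conditional law of a finite block of $Z$. Apply this $n$ times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first assertion of (a) follows from Lemmas \ref{lem:res} and \ref{lem:lower}. The second follows from
\[
\mathcal E_{h,t_f}(\varphi)=\norm\varphi_2^2-\norm{\mathcal P_{h,t_f}\varphi}_2^2\ge\norm\varphi_2^2-\norm{\varphi_i}_2^2-o(1).
\]

For (b), let $Y$ satisfy (R1), and let $x'$ be a conditionally independent copy of $x$ given $Y$. Both points have law $\mu$, and the optimal error for $\varphi_i\circ f^n$ equals
\begin{equation}\label{eq:twin}
\tfrac12\,\E\bigl(\varphi_i(f^nx)-\varphi_i(f^nx')\bigr)^2.
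\end{equation}
Choose $a>\lambda_{i+1}$ with $a\limsup n/L<1$. By (R1), $|x-x'|\le e^{-an}$ with probability tending to one. Lemma \ref{lem:hopf} shows that the difference in (\ref{eq:twin}) tends to zero in probability. Its square is uniformly integrable, because each of the two terms has the law of $\varphi_i$. This proves (b).

For (c), it suffices by density to treat a $\B_k$-measurable function $g$ with finitely many values. The process $Z_j=g(\Phi_{jh}x)$ has zero entropy. Lemma \ref{lem:pinsker} and stationarity give $\mathcal E_{h,nh}(g)=\mathcal E_{h,0}(g)$ for every $n\ge0$. The right side tends to zero, by (R1) and approximation of $g$ by continuous functions. Times between multiples of $h$ are covered because $\sup_{0\le t\le h}\norm{g\circ\Phi_t-g}_2\to0$.

Writing $\varphi=\varphi_i+(\varphi-\varphi_i)$ now gives (\ref{eq:stair}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:horizon}]
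Apply (b) with index $i$ and, if $i<k$, apply (a) with index $i+1$. For the last assertion, suppose that $\pi$ is $\B_1$-measurable. Then so is $\Psi$. By Assumption O, $\Psi$ is injective on a set of full measure, so $\B_1=\B_0$. The conditional measures along $W^1$ are then point masses, which contradicts smoothness.
\end{proof}

The remaining proof uses the standard regret bound for running means \cite{CL}, which holds for every sequence and so needs no mixing.

\begin{proof}[Proof of Theorem \ref{thm:algo}]
Extend the observations to positive times, so that $(q_j,z_j)_{j\in\Z}$ is stationary. By convexity, $\E(z_0-\hat u)^2\le N^{-1}\sum_m\E(z_0-\hat u_m)^2$. By stationarity, this sum is the expected total squared error of a procedure that runs through $j=0,\ldots,N-1$ and predicts $z_j$ by the mean of the earlier labels in the same cube.

Let $a_1,\ldots,a_M$ be the successive labels in one cube. Let $\bar a_l$ be their running means, with $\bar a_0=0$. Induction on $M$ gives
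\[
\sum_{l=1}^M(a_l-\bar a_{l-1})^2=\min_c\sum_{l=1}^M(a_l-c)^2+\sum_{l=1}^M\frac{(a_l-\bar a_{l-1})^2}{l}.
\]
The last sum is at most $4L^2\min(M,1+\log N)$.

The maps $\Psi_h$ are uniformly Lipschitz on $X$. Hence $O(\delta^{-d'-(D+1)\eta})$ cubes meet the $\delta^{1-\eta}$-neighborhood of $\Psi_h(X)$. By (\ref{eq:var}), the probability that $q_j$ is not one of them is $O(\delta^{2\eta}L)$. Summing over cubes, we get for every function $G$
\[
\E(z_0-\hat u)^2\le\E(z_0-G(q_0))^2+CL^2\Bigl(\delta^{-d'-(D+1)\eta}\,\frac{1+\log N}{N}+\delta^{2\eta}L\Bigr).
\]
Since $N\ge c\,\delta^{-2\gamma}/L$, the last term tends to zero if $(D+1)\eta<2\gamma-d'$. Also $z_0-u(t_f)\to0$ in $L^2$.

Take $G(q_0)=\E[u(t_f)\mid q_0]$. Parts (a) and (b) were proved for all data of resolution $\delta$, so Lemma \ref{lem:res} gives $\E(u(t_f)-G(q_0))^2\to\norm{\pi-\pi_i}_2^2$. This bounds the upper limit of the error of $\hat u$. Since $\hat u$ is a function of $Y_h$, Theorem \ref{thm:main}(a) bounds the lower limit.
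\end{proof}

\begin{rem*}
The smoothing windows are deliberately wide. With $\Delta=h^\theta$ and $0<\theta<1$, the vector $V(0)$ involves only $O(h^{\theta-1})$ samples, and the proof of Lemma \ref{lem:res} shows that its resolution is $h^{(1-\theta)/2}$. For forecasts based on that vector alone, every horizon is shortened by the factor $1-\theta$. The usual bandwidth $h^{1/5}$ for denoising a twice differentiable signal thus gives up a fifth of the horizon. A wide window distorts the signal, but the distortion is a function of the state and the regression step undoes it.
\end{rem*}

\section{Illustrations}

Our first example is the Lorenz system
\[
\dot x_1=10(x_2-x_1),\qquad\dot x_2=28x_1-x_2-x_1x_3,\qquad\dot x_3=x_1x_2-\tfrac83x_3,
\]
with $\pi=x_1$. Let $\mu$ be any ergodic measure of positive entropy, so that $k=1$. The delay map is not an embedding near the $x_3$-axis, but Assumption O holds for suitable $\tau$ and $D$, as we now check.

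An orbit contained in the plane $x_1=0$ lies on that axis, so $\mu\{|x_1|>c\}>0$ for some $c>0$. The triple $(x_1,\dot x_1,\ddot x_1)$ is an invertible linear function of $(x_1,x_2,x_1x_3)$. It therefore satisfies the inequality of Assumption O with a uniform constant when $|x_1|>c$ and $x,x'$ range over a large ball. Divided differences converge to derivatives in $C^1$, so the same is true of three delayed values when $\tau$ is small. Choose such a $\tau$ with $\Phi_\tau$ ergodic. For almost every $x$, the infinite sequence of delayed values then separates $x$ from all other points of $X$, and its differential at $x$ is injective. Real analytic functions on a compact cube form a Noetherian ring \cite{Frisch}. Apply this to the functions $\pi(\Phi_{-l\tau}x)-\pi(\Phi_{-l\tau}x')$ of $(x,x')$ and to the functions $d(\pi\circ\Phi_{-l\tau})_xv$ of $(x,v)$. It shows that some finite number $D$ of delays already has both properties. Compactness of $X$ gives Assumption O.

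By Theorem \ref{thm:main}, the limiting error for the Lorenz signal has a single jump, at $t_f=\log(1/h)/(2\lambda_1)$. The jump is positive, since otherwise $\Psi$ would be $\B_1$-measurable and the entropy would vanish. It equals the variance of the signal if the Pinsker algebra is trivial. With the numerical value $\lambda_1\approx0.906$ for the physical measure, the jump is at about $0.55\log(1/h)$.

Our second example has a fast variable $x$ driving a slow variable $y$. Let $A,B\in SL(2,\Z)$ have expanding eigenvalues $\alpha>\beta>1$, with eigenvectors $e_A$ and $e_B$. For a smooth function $\psi:\T^2\to\R$, define a map of $\T^2\times\T^2$ by
\[
f_\psi(x,y)=(Ax,\ By+\psi(x)e_B).
\]
Put $\chi=\sum_{j\ge0}\beta^{-j-1}\psi\circ A^j$ and $\tilde y=y+\chi(x)e_B$. In the coordinates $(x,\tilde y)$, the map is $A\times B$. Thus all the maps $f_\psi$ are conjugate by volume-preserving homeomorphisms. They have the same positive exponents $\lambda_1=\log\alpha$ and $\lambda_2=\log\beta$, and in each of them $\tilde y$ evolves autonomously under $B$.

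Take the suspension flow with roof one and clock variable $\theta\in[0,1)$. Embed it in $\R^d$ and extend the vector field so that normal directions contract. Volume is an ergodic SRB measure, and Assumption O holds for irrational $\tau$, large $D$, and generic $\pi$ \cite{SYC}.

\begin{prop}\label{prop:coupled}
Suppose that the Fourier coefficients of $\psi$ satisfy
\begin{equation}\label{eq:obstruction}
\sum_{j\in\Z}\beta^j\,\hat\psi\bigl((A^{\mathsf T})^jq\bigr)=0\qquad\text{for all }q\in\Z^2\setminus\{0\}.
\end{equation}
Then $\B_1$ is generated by $(\tilde y,\theta)$. If (\ref{eq:obstruction}) fails, then $\B_1$ is generated by $\theta$ alone.
\end{prop}
\begin{proof}
The clock is constant on leaves, so we work with the map. In the original coordinates, consider the curves
\[
s\mapsto\Bigl(x+se_A,\ y+\sum_{j\ge1}\beta^{j-1}\bigl[\psi(A^{-j}(x+se_A))-\psi(A^{-j}x)\bigr]e_B\Bigr).
\]
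They are uniformly Lipschitz, and $f_\psi$ permutes them while multiplying $s$ by $\alpha$. So they are the leaves $W^1$. In the new coordinates they are the orbits of the flow $(x,\tilde y)\mapsto(x+se_A,\tilde y+w_s(x)e_B)$, where
\[
w_s(x)=\sum_{j\in\Z}\beta^{-j-1}\bigl[\psi(A^j(x+se_A))-\psi(A^jx)\bigr],\qquad w_{\alpha s}(Ax)=\beta w_s(x).
\]
The function $w_s$ has mean zero. Its Fourier coefficient at $q\ne0$ is $(e^{2\pi\mathrm i\,s\,q\cdot e_A}-1)/\beta$ times the sum in (\ref{eq:obstruction}). If (\ref{eq:obstruction}) holds, then $w_s=0$ for all $s$, and the first assertion follows because $e_A$ has irrational slope.

Conversely, suppose that the flow along leaves has a nonconstant invariant function in $L^2$. Each of its Fourier components $g(x)e^{2\pi\mathrm i\,q\cdot\tilde y}$ is invariant. The component with $q=0$ is constant, and $|g|$ is constant for every component. So for some $q\ne0$ there is $g$ with $|g|=1$ and
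\[
g(x+se_A)\,e^{\mathrm i\kappa w_s(x)}=g(x),\qquad\kappa=2\pi\,q\cdot e_B\ne0.
\]
Let $p=se_A$ be a homoclinic point of $A$, so that $A^jp$ is at distance $O(\alpha^{-|j|})$ from $0$ in $\T^2$. The scaling relation and continuity of translation give
\begin{equation}\label{eq:rigid}
e^{\mathrm i\kappa\beta^nw_s(x)}=\frac{g(A^nx)}{g(A^nx+A^np)}\to1\qquad\text{in }L^2.
\end{equation}
The series for $w_s$ can be differentiated in $x$ along $e_A$, since the differentiated terms are $O(\beta^{-j}\alpha^{j-|j|})$. Suppose this continuous derivative is nonzero somewhere. Then $w_s$ carries Lebesgue measure on a small parallelogram to an absolutely continuous measure, and the Riemann--Lebesgue lemma contradicts (\ref{eq:rigid}). Hence $w_s$ is constant along dense lines, and so $w_s=0$. Homoclinic points are dense, so each nontrivial character differs from $1$ at one of them. The formula for the Fourier coefficients of $w_s$ now gives (\ref{eq:obstruction}).
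\end{proof}

For $\psi=0$, the staircase has two steps, and the slow variable is predictable up to $L/\lambda_2$. For $\psi=\varepsilon\cos2\pi x_1$, the sum in (\ref{eq:obstruction}) at $q=(1,0)$ is $\varepsilon/2$. Then nothing but the clock is predictable beyond $L/\lambda_1$, however small $\varepsilon\ne0$ may be. So the horizons are not determined by the entropy, the Lyapunov spectrum, and the conjugacy class together. An autonomous slow factor is not enough for a long horizon.

The last example shows that smoothness cannot be dropped from Theorem \ref{thm:main}(b).

\begin{prop}\label{prop:counter}
There are a smooth flow, an ergodic measure with $k=2$ and $\B_1=\B_0$, and a function $\varphi$ with values $\pm1$, such that $\mathcal P_{h,\lfloor sL\rfloor}\varphi\to0$ in $L^2$ whenever $1/\lambda_1<s<1/\lambda_2$.
\end{prop}
\begin{proof}
Let $a_j,b_j$ for $j\in\Z$, and $c_0$, be independent fair bits. Let $r_j\ge0$ be the number of consecutive ones at the start of $a_j,a_{j+1},\ldots$. Define a stationary process by
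\[
c_{j+1}=c_j+b_{\iota(j)}\pmod2,\qquad\iota(j)=j+4^{r_j}.
\]
Fix $0<\varepsilon<1$. Let $0\le n_1\le(1-\varepsilon)n$ and $n_2=O(n)$. Let $\G$ be generated by all the $a_j$, the $b_j$ with $j\le n_2$, and the $c_j$ with $j\le n_1$. We claim that
\begin{equation}\label{eq:parity}
\norm{\E[(-1)^{c_n}\mid\G]}_1\to0.
\end{equation}

Put $R=\lceil\frac23\log_2n\rceil$. By considering disjoint blocks of length $R+1$, we see that with probability tending to one some $j\in[n_1,n)$ has $r_j=R$. Take the first such $j$. Then $\iota(j)\ge n^{4/3}>n_2$. Suppose $\iota(j')=\iota(j)$ for some other $j'<n$, and write $r=r_{j'}$. The case $r=R$ would give $j'=j$, and $r<R$ would give $j'>n$. So $r>R$, and there is a run of length $r$ starting at $j+4^R-4^r$. Such runs lie at negative indices, where the bits are independent of $j$. Their total probability is at most $\sum_{r>R}2^{-r}\to0$.

Outside these exceptional events, which depend only on the sequence $a$, the bit $b_{\iota(j)}$ occurs exactly once in $c_n=c_{n_1}+\sum_{n_1\le l<n}b_{\iota(l)}$. Given $a$, it is independent of $\G$ together with the other terms. This proves (\ref{eq:parity}).

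The process is ergodic. Otherwise this two-point extension of a Bernoulli shift would have an invariant function $(-1)^{c_0}G(a,b)$ with $G=\pm1$. Approximating $G$ by a function of finitely many bits would contradict (\ref{eq:parity}) with $n_1=0$ and $n_2=2n$.

Let $p$ and $p'$ be nonzero homoclinic points of $A$ and $B$, and set
\[
x=\sum_{j\in\Z}c_jA^{-j}p,\qquad y=\sum_{j\in\Z}(a_j+2b_j)B^{-j}p'.
\]
Replace $A$ and $B$ by a common high power, so that the terms with $j\ne0$ have a small sum. Since $p$ and $p'$ are not torsion points, $(x,y)$ then determines $(a_0,b_0,c_0)$ continuously, and the coding embeds the shift in $A\times B$. Suspend as before, and take $\varphi=(-1)^{c_0}$.

Two coded points on one leaf $W^1$ have the same $a$ and $b$, and the same $c_j$ for all very negative $j$. If both satisfy the recursion, they coincide. So a set of full measure meets each leaf at most once, and $\B_1=\B_0$.

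Finally, take $n=\lfloor sL\rfloor$, $n_1=\lfloor s'L\rfloor$ with $1/\lambda_1<s'<s$, and $n_2=\lfloor2L/\lambda_2\rfloor$. Two points with the same clock and in the same atom of $\G$ differ by $O(e^{-\lambda_1n_1})$ along $e_A$ and by $O(e^{-\lambda_2n_2})$ along $e_B$. They are therefore $\eta$-close for some fixed $\eta>0$. Lemma \ref{lem:blind} and (\ref{eq:parity}) complete the proof.
\end{proof}

\section{Discussion}

For an SRB measure, the loss of predictability under dense noisy sampling is described by two objects. The Lyapunov exponents fix the times at which a loss can occur, and the factors $\B_i$ fix what is lost. It was argued in \cite{VLS,NV} that optimal prediction depends on the splitting into stable and unstable directions. In the present regime, what can be predicted depends on the whole flag of unstable manifolds. The algorithm (\ref{eq:algo}) nevertheless attains the optimal error without computing any of them, given a long enough record.

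The theorem also bears on the recommendation in \cite{NV} to fit the lookahead directly. Consider a forecaster who draws one state from the exact conditional law of the present and advances it with the exact dynamics. By the identity used in (\ref{eq:twin}), the error of that forecast is twice the optimal error. The difference vanishes in the limit before the first step. On later steps it tends to $\norm{\pi-\pi_i}_2^2>0$, and direct regression avoids it.

Several questions remain. At the critical values $s=1/\lambda_i$, we know only that the error is asymptotically between the two neighboring levels. The convergence comes without rates. The record length in Theorem \ref{thm:algo} is sufficient, but we do not claim that it is necessary, and we have not determined the horizons for shorter records. Finally, Proposition \ref{prop:coupled} suggests that for a typical attractor $\B_1$ is already the Pinsker algebra. By Theorem \ref{thm:main}, this is equivalent to saying that the staircase has a single step.

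\end{document}
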